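\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\ci}{\frac1{2\pi\mathrm i}\oint_{|z|=\lambda}}

\title{Recovering Low Rank and Sparse Covariance Structures at Optimal Signal Levels, Uniformly in Rank and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The covariance matrix of a factor model is the sum of a matrix of rank $r$ and a matrix with at most $s$ nonzero entries per row. We give a polynomial time estimator that recovers the rank and the sign pattern exactly from $n\gtrsim p$ Gaussian observations in dimension $p$. It needs nonzero eigenvalues of order $\sqrt{p/n}$ in the first component and nonzero entries of order $\sqrt{(\log p)/n}$ in the second, and its max norm error for the second is $O(\sqrt{(\log p)/n})$. Both signal levels are optimal, and neither depends on $r$, on $s$, or on the strength of the largest factor. The identifiability condition is weaker than incoherence. For random loadings it allows either $r$ or $s$ to be proportional to $p$, and it covers models that nuclear plus $\ell_1$ norm penalization cannot recover at any sample size. An extension treats $p$ much larger than $n$.

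\section{Introduction}

Factor models, random effects models and conditional Gaussian models have covariance matrices of the form
\[
\Sigma^*=L^*+S^*,
\]
where $L^*$ is symmetric of rank $r$, and $S^*$ is symmetric with at most $s\ge1$ nonzero entries per row. The rank counts the hidden variables, and the signs of $S^*$ describe the correlations that they leave unexplained. We ask how weak these features can be and still be recovered exactly.

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent $N(0,\Sigma^*)$ vectors, and put $\Sigma_n=n^{-1}\sum_kX_kX_k^T$. An unknown mean costs one observation, by the Helmert transformation. Write $P$ for the orthogonal projection onto the range of $L^*$, and $\Omega$ for the support of $S^*$. Let $\sigma_{\min}$ be the least nonzero singular value of $L^*$, and $S_{\min}$ the least modulus of a nonzero entry of $S^*$.

Luo (2011) studied the LOREC estimator, which minimizes
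\begin{equation}\label{lorec}
\tfrac12|L+S-\Sigma_n|_F^2+\lambda_0\|L\|_*+\rho_0|S|_1 .
\end{equation}
His analysis uses two quantities from Chandrasekaran, Parrilo and Willsky (2012). The first, $\xi$, is the largest max norm of a matrix $PA+BP$ of spectral norm at most one. The second, $\mu$, is the largest spectral norm of a matrix supported on $\Omega$ with entries in $[-1,1]$. His Theorem 1 assumes $n\ge p$, eigenvalues of $\Sigma^*$ bounded above and below, and
\begin{equation}\label{luo}
\mu\xi\le\frac1{54},\qquad \sigma_{\min}\gtrsim\frac{\lambda_0}{\xi^2},\qquad S_{\min}\gtrsim\frac{\lambda_0}{\mu},\qquad
\lambda_0\asymp\max\Big(\frac1\xi\sqrt{\frac{\log p}n},\sqrt{\frac pn}\Big).
\end{equation}
It gives exact rank and sign recovery, with spectral error $O(\lambda_0)$ for $L^*$ and, at best, max norm error $O(\xi\lambda_0)$ for $S^*$.

Farn\`e and Montanari (2020, 2021) extended this theorem to diverging eigenvalues, keeping the form of the three inequalities in \eqref{luo}. For deterministic supports, Hsu, Kakade and Zhang (2011) and Netrapalli et al.\ (2014) relaxed the first inequality to $s\max_iP_{ii}\le c$, which still forces $rs\lesssim p$. The entrywise theory of Chen et al.\ (2021) assumes a random support, and Agarwal, Negahban and Wainwright (2012) bound Frobenius errors without recovering the structure. Principal component methods (Fan, Liao and Mincheva, 2013; Fan, Yan and Zheng, 2024) allow $p>n$, but need the factors to dominate $\|S^*\|$.

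We improve each part of \eqref{luo} with a different estimator. The table makes the comparison for a uniformly random range of dimension $r\ge\log p$, diagonal blocks of size $s$ in $S^*$, and $n\gtrsim p$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Luo (2011) & Theorem \ref{main}\\ \hline
rank and sparsity & $rs^2\lesssim p$ & $r,s\le cp$ and $rs\lesssim p^{3/2}/\log p$\\
required $\sigma_{\min}$ & $(p/r)\sqrt{p/n}$ & $\sqrt{p/n}$\\
required $S_{\min}$ & $s^{-1}\sqrt{p/n}$ & $\sqrt{(\log p)/n}$\\
max norm error for $S^*$ & $\sqrt{r/n}$ & $\sqrt{(\log p)/n}$\\
largest factor & bounded & arbitrary\\ \hline
\end{tabular}
\end{center}
The main point is that $r$ and $s$ are absent from the signal levels and the error. To our knowledge no earlier result achieves this, even in the range $rs\lesssim p$.

Section 2 describes the method, Section 3 its statistical guarantees, and Section 4 the algorithm. Section 5 lists limitations. The proofs are in the supplement that follows.

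\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $|\cdot|_F$, $|\cdot|_1$, $|\cdot|_\infty$ for the entrywise norms. The conjugate transpose is $A^\dagger$, and $\sigma_k(A)$ is the $k$th singular value. ``Symmetric'' means $A^T=A$, also for complex matrices. We put $Q=I-P$, and $\PO$ sets the entries outside $\Omega$ to zero. The matrix $[A]_b$ is $A$ with its singular values capped at $b$; it is the Frobenius projection of $A$ onto $\{\|\cdot\|\le b\}$. A minimum over the empty set is $\infty$. The constants $c,C,C_0,\dots$ are absolute and positive, and $c,C$ may change between occurrences.

\section{Method}

For a matrix $Y$ with no eigenvalue of modulus $\lambda$, define
\[
\cQ(Y)=\ci(zI-Y)^{-1}dz,\qquad \cR(Y)=Y\cQ(Y)=\ci z(zI-Y)^{-1}dz .
\]
Thus $\cR(Y)$ is what remains of $Y$ when its large eigenvalues are removed. If $\Omega$ were known, we could take an estimate $Z$ of $\Sigma^*$ and solve
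\begin{equation}\label{oracle}
\PO\cR(Z-S)=0,\qquad S=\PO S .
\end{equation}
We need a choice of $Z$ that makes the solution accurate in every entry, and a way to find the solution without knowing $\Omega$.

The obstacle to $Z=\Sigma_n$ is bias. The quadratic term in the expansion of $\cR$ can have mean of order $r/(n\sigma_{\min})$ on the diagonal, which is too large when there are many weak factors. We therefore define complex weights $w_k$ and a symmetric matrix $Z$ by
\begin{equation}\label{weights}
\prod_{k=1}^n(1+w_kz)=\sum_{j=0}^n\frac{z^j}{j!},\qquad Z=\sum_{k=1}^nw_kX_kX_k^T .
\end{equation}
The weights have modulus at most $4/n$, and all moments of $Z-\Sigma^*$ of orders $1$ to $n$, taken without conjugation, vanish. Cancelling bias by complex perturbations goes back to Stefanski (1989). Weights with prescribed power sums appear in approximation theory (Danchenko, 2008). See Koltchinskii (2022) for bias reduction with real weights for covariance functionals.

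To separate the components, we ask that sparse vectors be nearly orthogonal to the range of $L^*$. We measure this by a moment relaxation of the sum-of-squares type. Let $\mathcal M_d$ be the set of real positive semidefinite matrices $V=(V_{ij})_{i,j=0}^p$ whose $d\times d$ blocks are each symmetric and satisfy
\[
V_{0i}=V_{ii},\qquad \sum_{i=1}^pV_{ii}\preceq2sV_{00},\qquad \tr V_{00}\le1 .
\]
For real symmetric $A$, put
\begin{equation}\label{kappa}
\kappa(A)=\max\Big\{\tr(AV_{00}):\ V\in\mathcal M_p,\ \sum_{i=1}^p(V_{00}-V_{ii})_{ii}\le10^{-6}\Big\}.
\end{equation}
This function is sublinear and at most $\|A\|$. It is at least $v^TAv$ for every real unit vector $v$ with at most $2s$ nonzero entries. To see this, take $V_{ij}=a_ia_jvv^T$, where $a_0=1$ and $a_i=1\{v_i\ne0\}$. The slack $10^{-6}$ makes the program strictly feasible.

Our estimator $(\hat L,\hat S)$ is the output of Algorithm 1 in Section 4, which alternates thresholding with a search for a subspace of small $\kappa$. Both outputs are real.

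\section{Theoretical Guarantees}

\subsection{Results for Rank and Sign Recovery}

\begin{thm}\label{main}
There are constants $C_0,\dots,C_3,C$ with the following property. Suppose that $\kappa(P)\le10^{-3}$, and that $M>0$ satisfies either
\[
\text{\rm(i) }\ \|\Sigma^*\|\le M\text{ and }n\ge p/2,\qquad\text{or}\qquad\text{\rm(ii) }\ \|S^*\|\le M\text{ and }n\ge C_0p .
\]
Fix $\ell\in[\log p,p]$, put $\lambda=C_1M\sqrt{p/n}$ and $\rho=C_2M\sqrt{\ell/n}$, and suppose that
\[
\sigma_{\min}\ge20\lambda,\qquad S_{\min}\ge4\rho .
\]
Then, with probability at least $1-Ce^{-10\ell}$, the output of Algorithm 1 after $\lceil C_3\log(2n)\rceil$ iterations satisfies
\[
\rank(\hat L)=\rank(L^*),\qquad \sign(\hat S)=\sign(S^*),
\]
\[
|\hat S-S^*|_\infty\le\rho,\qquad \|\hat S-S^*\|\le\lambda,\qquad \|\hat L-L^*\|\le C\max(M,\|\Sigma^*\|)\sqrt{p/n}.
\]
\end{thm}

The default choice is $\ell=\log p$. Neither component has to be positive semidefinite, and the rank is not an input. The condition on $P$ holds in the following cases.

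\begin{prop}\label{cond}
(a) If $s\max_iP_{ii}\le1/2500$, then $\kappa(P)\le10^{-3}$. This applies whenever $\mu\xi\le1/54$ and $s$ is the largest number of nonzero entries in a row of $S^*$.

(b) Let the range of $P$ be uniformly distributed, with $r,s\le cp$ and $rs\log p\le cp^{3/2}$. Then $\kappa(P)\le10^{-3}$ with probability at least $1-Ce^{-cp}$.
\end{prop}

Under \eqref{luo} we have $\lambda_0/\xi^2\ge\lambda_0\gtrsim\sqrt{p/n}$ and $\lambda_0/\mu\ge54\xi\lambda_0\gtrsim\sqrt{(\log p)/n}$. Hence, up to constants, Theorem \ref{main}(i) covers every model in Luo's theorem, with error bounds at least as good.

In part (b), $S^*$ may depend on $P$ arbitrarily. Up to factors $r^\epsilon$ and logarithms, Diakonikolas et al.\ (2024) certified small sparse singular values in the same range, using relaxations of higher degree. We include a proof because we need the particular relaxation \eqref{kappa}.

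The next result shows that the signal levels cannot be lowered, and that the change of estimator is necessary.

\begin{prop}\label{lower}
(a) Let $p$ be large, $n\ge p$, $s=M=2$ and $\ell=\log p$. In Theorem \ref{main}(i), replace $20\lambda$ by $\frac14\sqrt{p/n}$, or replace $4\rho$ by $\frac14\sqrt{(\log p)/n}$. Then every estimator misses the rank or the signs with probability at least $1/3$ on some model satisfying the hypotheses.

(b) For any data and any $\lambda_0,\rho_0>0$, let $(L,S)$ minimize \eqref{lorec}. If all entries of an $s\times s$ block of $S$ are positive, then $s\sqrt{\rank L}\le p$.
\end{prop}

For example, take $r=p^{0.4}$ random factors and a positive block of size $s=p^{0.9}$. Theorem \ref{main} applies for large $n$, whereas LOREC never returns both the rank and the signs.

\subsection{Results for Other Matrix Losses}

\begin{cor}\label{loss}
Under the conditions of Theorem \ref{main}, and with the same probability,
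\[
|\hat S-S^*|_F^2\le CM^2\frac{|\Omega|+\ell}n,\qquad |\hat L-L^*|_F^2\le C\max(M,\|\Sigma^*\|)^2\frac{rp}n .
\]
Suppose also that $\Sigma^*$ has least eigenvalue $\Lambda_{\min}>0$, and put $\hat\Sigma=\hat L+\hat S$. Then
\[
\|\Sigma^{*-1/2}\hat\Sigma\Sigma^{*-1/2}-I\|\le\Phi:=C(1+M/\Lambda_{\min})\sqrt{p/n},
\]
and $\|\hat\Sigma^{-1}-\Sigma^{*-1}\|\le2\Phi/\Lambda_{\min}$ whenever $\Phi\le1/2$.
\end{cor}

\subsection{Results for More Variables than Observations}

Let $n<C_0p$, and put $\bar s=sn/p+\log p$. Assign the variables independently and uniformly to $\lceil4C_0p/n\rceil$ groups. Run Algorithm 1 on the union of each pair of groups, tuned as in Theorem \ref{main} for that dimension, with sparsity $\lceil C\bar s\rceil$ and $\ell=\log p$. Assemble $\hat S$ from the results, reading each diagonal block from any one run that contains it. Let $\hat L$ be the best approximation of $\Sigma_n$ with the rank found in the first run.

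\begin{thm}\label{large}
Let $n<C_0p$, $\|S^*\|\le M$ and $\bar s\le cn$. Assume that either
\begin{itemize}
\item[(a)] $\bar s\max_iP_{ii}\le cn/p$, or
\item[(b)] the range of $P$ is uniformly distributed, $r\le cn$, and $r\bar s\log n\le cn^{3/2}$.
\end{itemize}
Suppose that $\sigma_{\min}\ge CMp/n$ and $S_{\min}\ge4\rho$, where $\rho=C_2M\sqrt{(\log p)/n}$. With probability at least $1-Cp^{-8}$, the rank and the signs are recovered exactly, $|\hat S-S^*|_\infty\le\rho$, and
\[
\|\hat L-L^*\|\le C\|\Sigma^*\|\sqrt{(r+\log p)/n}+C\sqrt{M\|\Sigma^*\|p/n}.
\]
\end{thm}

When $\max_iP_{ii}\asymp r/p$, condition (a) reads $rs\lesssim p$ and $n\gtrsim r\log p$.

\section{Algorithm and Complexity}

Put $\eta=10^{-5}$ and
\[
\mathcal C=\{\Pi\text{ Hermitian}:\ 0\preceq\Pi\preceq I,\ \kappa(\re\Pi)\le1/800\}.
\]
For a singular value decomposition $B=\sum_k\sigma_ku_kv_k^\dagger$, define the regularized inverse $B^\sharp=\sum_kf(\sigma_k)v_ku_k^\dagger$, where $f(x)=x/\max(x^2,\lambda^2/4)$.

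\medskip\noindent\textbf{Algorithm 1.} Start from $S_0=0$ and repeat the following steps.
\begin{enumerate}
\item Put $Y=Z-S_t$. Choose $\Pi\in\mathcal C$ maximizing $\tr\{\Pi(YY^\dagger-\lambda^2I)\}$.
\item Compute
\[
\Xi=\Big[I-\Pi-\ci(zI-Y)^\sharp dz\Big]_{5\eta},\qquad R=(I+\Xi)^{-1}(I-\Pi)Y(I-\Xi^T).
\]
\item In $S_t+(R+R^T)/2$, set the entries of modulus at most $\rho$ to zero. Mark $s$ entries of largest modulus in each row. Form $S_{t+1}$ by keeping entry $(i,j)$ only if both $(i,j)$ and $(j,i)$ are marked.
\end{enumerate}
Return the real part $\hat S$ of the last iterate. Obtain $\hat L$ from $\re Z-\hat S$ by setting its eigenvalues of modulus at most $\lambda$ to zero.

\medskip
Step 1 optimizes over relaxed projections, as in Vu et al.\ (2013). The marking rule is that of Yi et al.\ (2016). Step 2 converts the orthogonal residual $(I-\Pi)Y$ into the holomorphic residual $\cR$, for which the weights cancel the bias.

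Call a symmetric matrix $Y_0$ \emph{regular} if
\[
\sup_{|z|=\lambda}\|(zI-Y_0)^{-1}\|\le\frac2\lambda,\quad \|\cQ(Y_0)-Q\|\le2\eta,\quad \|\cR(Y_0)\|\le2\eta\lambda,\quad \sigma_r(Y_0)\ge10\lambda,
\]
the last condition being void when $r=0$. In the spirit of Fan, Xue and Zou (2014), we show that the iterates approach a solution of \eqref{oracle}. No initial estimate is needed.

\begin{thm}\label{alg}
Let $\kappa(P)\le10^{-3}$. Suppose that \eqref{oracle} has a symmetric solution $\tilde S$ such that $Z-\tilde S$ is regular, $|\cR(Z-\tilde S)|_\infty\le\rho/3$, and $|\tilde S_{ij}|\ge3\rho$ on $\Omega$. Then $|S_t-\tilde S|_F\le(2/3)^t|\tilde S|_F$ for all $t$.
\end{thm}

The steps can be solved approximately. In the proof, an objective gap $\tau^2$ in Step 1 and a quadrature error $\tau/\lambda$ in Step 2 add $O(\tau)$ to the bound, so $\tau=cM/\sqrt n$ suffices. The integrand is Lipschitz, so polynomially many nodes give this accuracy.

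The feasible set of \eqref{kappa} is bounded. The point $V_{ij}=10^{-7}p^{-1}\E(a_ia_j)I$, with $a_0=1$ and independent Bernoulli$(1/p)$ variables $a_i$, satisfies all its inequalities with inverse polynomial slack. Also, $\mathcal C$ contains a ball of constant radius about $I/1600$. The ellipsoid method (Gr\"otschel, Lov\'asz and Schrijver, 1988) therefore applies to both programs. The total cost is polynomial in $n$, $p$ and $\log(2+\|Z\|/M)$.

\section{Discussion}

The constants are large and Step 1 is an expensive semidefinite program, so we make no claim of practical speed and report no experiments. The method takes $M$ and $s$ as inputs, as the theory for LOREC takes $\xi$, $\mu$ and a spectral bound. We do not claim that the level $p/n$ in Theorem \ref{large} is optimal for rank recovery.

Decomposing $I+vv^T+GG^T$, with $v$ sparse and $G$ Gaussian, finds a sparse vector planted in a random subspace. Mao and Wein (2021) give evidence that this is computationally hard when $rs$ exceeds $p^{3/2}$ by logarithmic factors. This suggests that the range in Proposition \ref{cond}(b) is nearly the best possible in polynomial time, but we prove no hardness result.

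\appendix
\section{Supplementary Materials: Proofs}

\subsection{Proof of Theorem \ref{alg}}

If $\Pi\in\mathcal C$, then $\Pi\preceq\Pi+\bar\Pi=2\re\Pi$. Apply the lower bound on $\kappa$ to the real and imaginary parts of each column of $D$. This gives
\begin{equation}\label{sparse}
|\Pi D|_F\le|\Pi^{1/2}D|_F\le|D|_F/20
\end{equation}
for every complex $D$ with at most $2s$ nonzero entries per column.

\emph{The limit point.} Put $Y_0=Z-\tilde S$, $\tilde Q=\cQ(Y_0)$, $\tilde P=I-\tilde Q$ and $\tilde R=\cR(Y_0)$. The matrix $\tilde P$ is a symmetric idempotent commuting with $Y_0$. It has rank $r$ because $\|\tilde P-P\|<1$. Since $Y_0-\tilde R=Y_0\tilde P$,
\begin{equation}\label{gap}
\sigma_{r+1}(Y_0)\le2\eta\lambda .
\end{equation}
Let $P_0$ project orthogonally onto the $r$ leading left singular vectors of $Y_0$. Put $Q_0=I-P_0$, $L_0=P_0Y_0$ and $N_0=Q_0Y_0$. By symmetry of $Y_0$, the right singular projection is $P_0^T$, so $L_0P_0^T=L_0$ and $N_0P_0^T=0$.

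With $L_0^+$ the pseudoinverse, $\tilde QP_0=\tilde QY_0L_0^+=\tilde RL_0^+$ has norm at most $\eta/5$. As the ranks agree, $\|P_0-P\|=\|QP_0\|\le3\eta$. Thus $P_0\in\mathcal C$, and $\Xi_0=\tilde P-P_0$ has norm at most $5\eta$. Write $\Psi(\Xi,B)=(I+\Xi)^{-1}B(I-\Xi^T)$. Then $\Psi(\Xi_0,N_0)=\tilde R$, because
\[
(I+\Xi_0)\tilde R=Q_0\tilde R=N_0\tilde Q=N_0(I-\Xi_0^T).
\]

\emph{Step 1.} Put $D=\tilde S-S_t$ and $d=|D|_F$. Then $Y=Y_0+D$, and $D$ is symmetric and satisfies \eqref{sparse}. Let
\[
W=I-\Pi,\qquad x=|W^{1/2}L_0|_F,\qquad y=\lambda|\Pi^{1/2}Q_0|_F,\qquad h^2=x^2+y^2 .
\]
From $\sigma_r(Y_0)\ge10\lambda$ and \eqref{gap},
\[
\tr\{(P_0-\Pi)(Y_0Y_0^\dagger-\lambda^2I)\}
=\tr\{W(L_0L_0^\dagger-\lambda^2P_0)\}+\tr\{\Pi(\lambda^2Q_0-N_0N_0^\dagger)\}\ge0.99h^2 .
\]
By optimality of $\Pi$, the left side is at most $\tr\{(\Pi-P_0)(YY^\dagger-Y_0Y_0^\dagger)\}$. Now $(\Pi-P_0)Y_0=-WL_0P_0^T+\Pi Q_0N_0$ and $|DP_0^T|_F=|P_0D|_F$. Using \eqref{sparse} for $P_0$ and for $\Pi$,
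\[
0.99h^2\le2(d/20)(x+2\eta y)+(d/20)^2\le2.01h(d/20)+(d/20)^2 .
\]
Hence $h\le d/8$. It follows that
\[
|\Pi-P_0|_F^2\le\tr(\Pi Q_0)+\tr(WP_0)\le h^2/\lambda^2 .
\]
It also follows that $WY=N_0+D+\Delta_1$, where $\Delta_1=WL_0-\Pi N_0-\Pi D$ satisfies $|\Delta_1|_F\le x+2\eta y+d/20\le0.176d$.

\emph{Step 2.} For Hermitian $A,A'$ with eigenpairs $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$,
\[
|f(A)-f(A')|_F^2=\sum_{i,j}|f(\alpha_i)-f(\alpha_j')|^2|u_i^\dagger u'_j|^2 .
\]
Our $f$ is odd and $4/\lambda^2$-Lipschitz. Applying the identity to Hermitian dilations shows that $B\mapsto B^\sharp$ is $4/\lambda^2$-Lipschitz in Frobenius norm. Regularity gives $(zI-Y_0)^\sharp=(zI-Y_0)^{-1}$ on the circle. Since $[\cdot]_{5\eta}$ is nonexpansive and fixes $\Xi_0$, we get $|\Xi-\Xi_0|_F\le(h+4d)/\lambda\le5d/\lambda$.

As $\|\Xi\|,\|\Xi_0\|\le5\eta$, we have
\[
|\Psi(\Xi,N_0)-\Psi(\Xi_0,N_0)|_F\le3\|N_0\|\,|\Xi-\Xi_0|_F\le30\eta d,\qquad |\Psi(\Xi,B)-B|_F\le11\eta|B|_F .
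\]
Taking $B=D+\Delta_1$ gives $|R-\tilde R-D|_F\le0.18d$. Symmetrization does not increase this error, so
\[
F:=S_t+(R+R^T)/2=\tilde S+\tilde R+\Delta,\qquad|\Delta|_F\le0.18d .
\]

\emph{Step 3.} Let $F'$ be $F$ thresholded at $\rho$. Outside $\Omega$, a retained entry has $|\tilde R_{ij}|\le|F_{ij}|/3$, so $|F_{ij}|\le\frac32|\Delta_{ij}|$. On $\Omega$ we have $\tilde R_{ij}=0$. There a retained entry has error $|\Delta_{ij}|$, and a deleted one has $|\Delta_{ij}|\ge|\tilde S_{ij}|-\rho\ge\frac23|\tilde S_{ij}|$. Thus $|F'-\tilde S|_F\le0.27d$.

The marked entries form a best approximation of $F'$ with $s$ entries per row. So the unmarked entries have total squared modulus at most $|F'-\tilde S|_F^2$. By symmetry, the deleted entries have at most twice that. Therefore $|S_{t+1}-\tilde S|_F\le(1+\sqrt2)\,0.27d\le2d/3$. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{loss}}

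Rescale so that $M=1$. We may assume that $p$ exceeds any fixed constant, since otherwise the probability bound is void. Put $\delta=\eta\lambda$ and $C_0=(40C_1)^2$, so that $\lambda\le1/40$ in case (ii).

Let $J=I$ in case (i). In case (ii), let $J=(I+L_{\rm abs})^{1/2}$, where $L_{\rm abs}=(L^*L^*)^{1/2}$. In both cases $J\succeq I$, $JQ=Q$ and $\Sigma^*\preceq J^2$. Define
\[
E=J^{-1}(Z-\Sigma^*)J^{-1}.
\]
Lipschitz constants refer to the Frobenius norm on complex symmetric matrices.

\begin{lem}\label{noise}
(a) Every homogeneous polynomial of degree $j\in[1,n]$ in the entries of $E$ has mean zero.

(b) If $\varphi$ is real valued and $1$-Lipschitz, then $\|\varphi(E)-\E\varphi(E)\|_{L^q}\le C\sqrt{q/n}$ for $2\le q\le100p$.

(c) If $\varphi$ is $1$-Lipschitz with symmetric matrix values, then $\|\varphi(E)-\E\varphi(E)\|$ has $L^{100p}$ norm at most $C\sqrt{p/n}$.
\end{lem}

\begin{proof}
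The logarithm of the polynomial in \eqref{weights} is $z+O(z^{n+1})$. Hence $\sum_kw_k=1$, and $\sum_kw_k^j=0$ for $2\le j\le n$. So $Z-\Sigma^*=\sum_kw_k(X_kX_k^T-\Sigma^*)$ is centered. By independence, each joint cumulant of order $j$ of its entries contains the factor $\sum_kw_k^j$. All cumulants of order at most $n$ therefore vanish, and so do the moments. This proves (a).

For $|z|\le n/4$,
\[
\sum_{j>n}\frac{|z|^j}{j!}\le\frac{(n/4)^n}{3\,n!}\le\frac{(e/4)^n}3<e^{-n/4}\le|e^z| .
\]
The polynomial thus has no zero in this disc, and $|w_k|\le4/n$. Write $E=B(\Gamma\diag(w)\Gamma^T-I)B^T$, where $\Gamma$ is a standard Gaussian $p\times n$ matrix and $B=J^{-1}\Sigma^{*1/2}$ has norm at most one. The gradient of $\varphi(E)$ in $\Gamma$ has norm at most $8\|\Gamma\|/n$.

The Maurey--Pisier inequality (Pisier, 1986) states that $\|g-\E g\|_{L^q}\le C\sqrt q\,\||\nabla g|\|_{L^q}$ for a locally Lipschitz function $g$ of a standard Gaussian vector. The $L^q$ norm of $\|\Gamma\|$ is at most $C(\sqrt n+\sqrt p+\sqrt q)\le C\sqrt n$. This proves (b). For (c), apply (b) with $q=100p$ to the real and imaginary parts of $v^T\varphi(E)v$, with $v$ in a $1/4$-net of the real unit sphere having at most $9^p$ points.
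\end{proof}

\begin{lem}\label{pert}
If $N$ is symmetric and $\|N\|\le\delta$, then $L^*+JNJ$ is regular, and
\[
\cR(L^*+JNJ)=QNQ+\mathcal K(N).
\]
Here $\mathcal K(0)=0$, and $\mathcal K$ is $3\eta$-Lipschitz on this ball and holomorphic in its interior.
\end{lem}

\begin{proof}
Put $G_z=J(zI-L^*)^{-1}J$. Then $G_z-Q/z$ is holomorphic for $|z|\le\lambda$. On the circle $\|G_z\|\le1/\lambda$; in case (ii) this uses $(1+x)/(x-\lambda)\le(1+20\lambda)/(19\lambda)\le1/\lambda$ for $x\ge20\lambda$. So we have the resolvent expansion
\[
(zI-L^*-JNJ)^{-1}=\sum_{j\ge0}J^{-1}G_z(NG_z)^jJ^{-1},
\]
whose $j$th term has norm at most $\eta^j/\lambda$.

The term $j=0$ contributes $Q$ to $\cQ$ and zero to $\cR$. Summing the other terms gives the first three conditions of regularity. The term $j=1$ contributes $QNQ$ to $\cR$. For $j\ge2$ the contribution is $j\eta^{j-1}$-Lipschitz in $N$, by changing one factor at a time. This gives the claims about $\mathcal K$.

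Finally, on the range of $P$ the singular values of $J^{-1}L^*J^{-1}$ are at least $13\lambda$. Since $J\succeq I$ commutes with $P$, the compression of $L^*+JNJ$ to that range has singular values at least $13\lambda-\delta\ge10\lambda$.
\end{proof}

\emph{A solution of \eqref{oracle}.} Put $\mathcal F(N)=QNQ+\mathcal K([N]_\delta)$. For symmetric $A$, consider the equation
\begin{equation}\label{fixed}
H=\PO H+\mathcal F\big(A-J^{-1}(\PO H)J^{-1}\big).
\end{equation}
If $D$ is symmetric and supported on $\Omega$, then $|D-QDQ|_F\le2|PD|_F\le0.07|D|_F$, because $\kappa(P)\le10^{-3}$. So the right side of \eqref{fixed} is $0.1$-Lipschitz in $H$ and $1.1$-Lipschitz in $A$. There is thus a unique solution $\cH(A)$. The map $\cH$ is $2$-Lipschitz, and $\cH(0)=0$.

Put $N(A)=A-J^{-1}(\PO\cH(A))J^{-1}$. By the holomorphic implicit function theorem, $\cH$ is holomorphic on the open set $\{\|N(A)\|<\delta\}$. This set contains $\{|A|_F<\delta/3\}$. By Cauchy's estimate, the homogeneous Taylor terms of $\cH$ at zero satisfy
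\begin{equation}\label{taylor}
|\cH_j(A)|_F\le\delta(3|A|_F/\delta)^j .
\end{equation}

\emph{Fluctuation.} For complex $\zeta$, put $m(\zeta)=\E\cH(\zeta E)$. Let $\cA$ be the event that
\[
\|E\|\le\delta/8\qquad\text{and}\qquad\sup_{|\zeta|\le2}\|\PO(\cH(\zeta E)-m(\zeta))\|\le\delta/8 .
\]
Apply Lemma \ref{noise}(c) and Markov's inequality to $E$, and to $\PO\cH(\zeta E)$ at the $O(p)$ points of a $p^{-1/2}$-net of the disc. Passing to the nearest net point changes $\cH(\zeta E)$ by at most $2\|E\|$ in Frobenius norm, and $m$ by at most $2\E\|E\|$. None of the constants involved depends on $C_1$. We may therefore fix $C_1$ so large that $\Pr(\cA^c)\le e^{-10p}$ and $\|E\|$ has $L^{100p}$ norm at most $\delta/8$. In particular, $m$ is $(\sqrt p\,\delta/4)$-Lipschitz.

\emph{Bias.} We claim that
\begin{equation}\label{bias}
|m(1)|_F\le\delta/p .
\end{equation}
Let $t\in(0,2]$ be maximal such that $|m(\zeta)|_F\le\delta/2$ for $|\zeta|\le t$. For such $\zeta$, on $\cA$,
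\[
\|N(\zeta E)\|\le\delta/4+\delta/8+\delta/2<\delta .
\]
Hence $g(\zeta)=\E[\cH(\zeta E)1_{\cA}]$ is holomorphic for $|\zeta|<t$, with Taylor coefficients $g_j=\E[\cH_j(E)1_\cA]$. By the Cauchy--Schwarz inequality, $|g-m|_F\le\sqrt p\,\delta e^{-5p}$. So $|g|_F\le\delta$ on this disc, and $|g_j|_Ft^j\le\delta$ for all $j$.

Let $j_0=\lfloor p/\log p\rfloor\le n$. For $1\le j\le j_0$, Lemma \ref{noise}(a) gives $g_j=-\E[\cH_j(E)1_{\cA^c}]$. By \eqref{taylor} and Cauchy--Schwarz,
\[
2^j|g_j|_F\le\delta(3\sqrt p/4)^je^{-5p}\le\delta e^{-4p}.
\]
Put $\gamma=1/(2\sqrt p)$. For $|\zeta|\le(1-\gamma)t$ and large $p$, these bounds give
\[
|m(\zeta)|_F\le\delta\big(\sqrt p\,e^{-5p}+j_0e^{-4p}+\gamma^{-1}e^{-\gamma j_0}\big)\le\delta/p .
\]
The Lipschitz bound on $m$ now yields $|m(\zeta)|_F\le\delta/p+\delta/4<\delta/2$ for all $|\zeta|\le t$. By continuity and maximality, $t=2$. The last display then proves \eqref{bias}.

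\emph{Conclusion.} Write $H=\cH(E)$. Apply Lemma \ref{noise}(b) with $q=13\ell$ to the real and imaginary parts of its entries, and to $|\PO(H-m(1))|_F$. The latter has mean at most $C\sqrt{|\Omega|/n}$, by the case $q=2$. Take $C_2$ large and use \eqref{bias}. With probability at least $1-Ce^{-10\ell}$, the event $\cA$ holds and
\[
|H|_\infty\le\rho/3,\qquad |\PO H|_F\le C\sqrt{(|\Omega|+\ell)/n},\qquad\|\PO H\|\le\delta/8+\delta/p .
\]
Put $\tilde S=S^*+\PO H$. Then $Z-\tilde S=L^*+JN(E)J$ with $\|N(E)\|<\delta$, so this matrix is regular. By \eqref{fixed}, $\cR(Z-\tilde S)=H-\PO H$. All hypotheses of Theorem \ref{alg} follow.

Since $\|QS^*Q\|=\|Q\Sigma^*Q\|\le1$, we have $0.93|S^*|_F\le\sqrt p$, and hence $|\tilde S|_F\le C\sqrt n$. For $C_3$ large, the last iterate is therefore within $n^{-1/2}\le\rho/3$ of $\tilde S$ in Frobenius norm. Its nonzero entries exceed $\rho$ in modulus, so it vanishes outside $\Omega$. Moreover $|\hat S-S^*|_\infty\le2\rho/3$, which gives the signs, and $\|\hat S-S^*\|\le\delta/4$. The Frobenius bound for $\hat S$ also follows.

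Next, $\re Z-\hat S=L^*+JN'J$ with $\|N'\|\le\delta/2$. This matrix is regular, so \eqref{gap} applies to it. Hence $\rank\hat L=r$ and $\|\re Z-\hat S-\hat L\|\le2\delta$. Consequently
\[
\|J^{-1}(\hat L-L^*)J^{-1}\|\le3\delta,\qquad\|J^{-1}(\hat\Sigma-\Sigma^*)J^{-1}\|\le3\delta .
\]
In case (ii), $-I\preceq L^*\preceq\Sigma^*+I$, so $L_{\rm abs}\preceq L^*+2I\preceq\Sigma^*+3I$. Thus $J^2\preceq4I+\Sigma^*$ in both cases. This gives the spectral bounds for $\hat L$ and $\hat\Sigma$. The remaining claims follow from $\rank(\hat L-L^*)\le2r$ and a Neumann series. \qed

\subsection{Proof of Proposition \ref{cond}}

Write $V\in\mathcal M_d$ as $V_{ij}=T_iT_j^T$. Then $V_{00}-V_{ii}=(T_0-T_i)(T_0-T_i)^T\succeq0$. For a $p\times r$ matrix $G$ with rows $g_i^T$, put
\[
\Theta(G)=\max_{V\in\mathcal M_r}\sum_{i=1}^pg_i^TV_{ii}g_i .
\]
Let $P=UU^T$ with $U^TU=I$. Let $V$ be feasible in \eqref{kappa}, with $t=\tr(PV_{00})>0$. Then $(U^TV_{ij}U/t)\in\mathcal M_r$, and Cauchy--Schwarz gives
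\[
t=\sum_ie_i^TPV_{ii}e_i+\sum_ie_i^TP(V_{00}-V_{ii})e_i\le\sqrt{t\,\Theta(U)}+10^{-3}\sqrt t .
\]
Therefore
\begin{equation}\label{theta}
\sqrt{\kappa(P)}\le\sqrt{\Theta(U)}+10^{-3}.
\end{equation}

(a) The first claim follows from $\Theta(U)\le2s\max_iP_{ii}$. The matrix $Pe_ie_i^T/\|Pe_i\|$ shows that $\xi^2\ge P_{ii}$, and a single row of ones shows that $\mu^2\ge s$. So $\mu\xi\le1/54$ gives $s\max_iP_{ii}\le1/2916$.

(b) Let $G,G',G''$ be independent $p\times r$ matrices with independent $N(0,1/p)$ entries, and take $U=G(G^TG)^{-1/2}$. We show that, for $r\ge\log p$,
\begin{equation}\label{mean}
\E\Theta(G)\le C\Big(\frac{r+s}p+\frac{rs\log p}{p^{3/2}}\Big)^{1/2}.
\end{equation}
Appending columns does not decrease $\Theta$, so a smaller $r$ may be replaced by $\lceil\log p\rceil$. The function $\sqrt\Theta$ is $1$-Lipschitz. For small $c$ and large $p$, Gaussian concentration then gives $\sqrt{\Theta(G)}\le0.01$ and $\sigma_r(G)\ge1/2$ with probability at least $1-Ce^{-cp}$. Since $\Theta(U)\le\Theta(G)/\sigma_r(G)^2$, the claim follows from \eqref{theta}.

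We use two standard tools. First, for bilinear $b$ and sublinear $\varphi$,
\begin{equation}\label{dec}
\E\varphi\big(b(G,G)-\E b(G,G)\big)\le2\,\E\varphi\big(b(G,G')\big).
\end{equation}
To prove this, replace the mean by $b(G',G')$ using Jensen's inequality, and rotate the pair $(G,G')$ by $\pi/4$. Second, independent positive semidefinite $d\times d$ matrices $A_i$ satisfy (Tropp, 2016)
\begin{equation}\label{ros}
\E\Big\|\sum_iA_i\Big\|\le2\Big\|\sum_i\E A_i\Big\|+C\log(2d)\,\E\max_i\|A_i\| .
\end{equation}

By \eqref{dec}, $\E\Theta(G)\le2s/p+2\E\max_V\sum_ig_i'^TV_{0i}g_i$. The last sum is the inner product of $T_0$ with $\sum_ig_i'g_i^TT_i$, and $|T_0|_F\le1$. Its square is therefore at most
\[
\sum_{i,j}\langle g_i',g_j'\rangle\,g_i^TV_{ij}g_j\le\frac rp\|G\|^2+2s\,\Big\|\mathcal B\Big(G'G'^T-\frac rpI\Big)\Big\| .
\]
Here $\mathcal B(A)$ is the block matrix with $(j,i)$ block $A_{ij}g_ig_j^T$. We used $V_{ij}=V_{ji}$, and that $(V_{ij})_{i,j\ge1}$ is positive semidefinite with trace at most $2s$. By \eqref{dec} again, it remains to bound $B=\mathcal B(G'G''^T)$.

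Given $G$ and $G''$, the block columns $B_i$ of $B$ are independent. With $\circ$ the entrywise product,
\[
\sum_i\E_{G'}B_iB_i^T=\frac1p\,(G''G''^T\circ GG^T)\otimes G^TG,\qquad
\|B_i\|^2\le\|g_i\|^2\|G\|^2\max_j\langle g_i',g_j''\rangle^2 .
\]
Since $r\ge\log p$, Gaussian tail bounds give $\E\max_i\|B_i\|^2\le Cr^2p^{-3}\log p$. The entrywise product has the same norm as $\sum_jg_j''g_j''^T\otimes g_jg_j^T$. By \eqref{ros}, this norm has mean at most $C(p^{-1}+r^2p^{-2}\log p)$. A second use of \eqref{ros} gives $\E\|B\|^2\le C(p^{-2}+r^2p^{-3}\log^2p)$, and \eqref{mean} follows. \qed

\subsection{Proof of Proposition \ref{lower}}

(a) We use the usual second moment method, with null model $L^*=0$, $S^*=I$. Under the null, the product of the likelihood ratios for $I+A$ and $I+B$ has mean $\det(I-AB)^{-n/2}$.

For the rank, take $L^*=\theta uu^T$ with $\theta=\frac14\sqrt{p/n}$ and $u$ uniform on $\{\pm p^{-1/2}\}^p$. For independent copies $u,u'$, the variable $\sqrt p\langle u,u'\rangle$ is $1$-sub-Gaussian. So the mixture satisfies
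\[
1+\chi^2\le\E\exp(n\theta^2\langle u,u'\rangle^2)\le(7/8)^{-1/2}.
\]
For the signs, take $S^*=I+\theta(e_ie_j^T+e_je_i^T)$ with $\theta=\frac14\sqrt{(\log p)/n}$, where $\{i,j\}$ is uniform among $\lfloor p/2\rfloor$ disjoint pairs. Then $\chi^2\le(1-\theta^2)^{-n}/\lfloor p/2\rfloor\to0$.

All these models satisfy the modified hypotheses, using Proposition \ref{cond}(a). In each case the total variation distance from the null is below $1/3$, which proves the claim.

(b) Let $L=U\Lambda V^T$ be a compact singular value decomposition of rank $k$, and put $R=\Sigma_n-L-S$. The optimality conditions give $\|R\|\le\lambda_0$, $|R|_\infty\le\rho_0$ and $U^TRV=\lambda_0I$. They also give $R_{ij}=\rho_0$ on the block, so $\rho_0s\le\lambda_0$. On the other hand, $\lambda_0k=\langle R,UV^T\rangle\le\rho_0p\sqrt k$. Combining these gives $s\sqrt k\le p$. \qed

\subsection{Proof of Theorem \ref{large}}

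Fix a pair of groups, with union $\mathcal I$. Each variable lies in $\mathcal I$ independently with some probability $\alpha$, where $0.4n/C_0\le\alpha p\le0.5n/C_0$. For small $c$, each event below fails with probability at most $Cp^{-10}$.

By binomial tail bounds, $n/(5C_0)\le|\mathcal I|\le n/C_0$, and each row of $S^*_{\mathcal I\mathcal I}$ has at most $C\bar s$ nonzero entries. Write $P=UU^T$, and let $U_{\mathcal I}$ consist of the rows of $U$ in $\mathcal I$.

In case (a), the matrix Chernoff inequality (Tropp, 2012) gives $U_{\mathcal I}^TU_{\mathcal I}\succeq\alpha I/2$, except with probability $r\exp\{-\alpha/(8\max_iP_{ii})\}$. The projection onto the range of $U_{\mathcal I}$ then has diagonal entries at most $2\max_iP_{ii}/\alpha$, so Proposition \ref{cond}(a) applies to it.

In case (b), write $U=G(G^TG)^{-1/2}$. Gaussian singular value bounds give $\sigma_r(U_{\mathcal I})^2\ge\sigma_r(G_{\mathcal I})^2/\|G\|^2\ge cn/p$. The range of $U_{\mathcal I}$ is uniformly distributed, so Proposition \ref{cond}(b) applies.

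In both cases $L^*_{\mathcal I\mathcal I}$ has rank $r$, and its nonzero singular values are at least $c\sigma_{\min}n/p\ge M/2$. In dimension $|\mathcal I|$ we have $20\lambda\le M/2$, so Theorem \ref{main}(ii) applies with $\ell=\log p\le|\mathcal I|$. A union bound over at most $p^2$ pairs shows that every run finds the rank $r$ and the correct signs, with max norm error at most $\rho$.

If $r=0$, then $\hat L=0$. Otherwise $\sigma_r(\Sigma^*)\ge\sigma_{\min}-M\ge Mp/n$ and $r\le n$. So $\rank\hat L=r$ almost surely, and
\[
\|\hat L-L^*\|\le2\|\Sigma_n-L^*\|\le2M+2\|\Sigma_n-\Sigma^*\| .
\]
Koltchinskii and Lounici (2017) prove that, for $t\ge1$ and with probability at least $1-e^{-t}$,
\[
\|\Sigma_n-\Sigma^*\|\le C\|\Sigma^*\|(\sqrt u+u),\qquad u=\frac{\tr\Sigma^*/\|\Sigma^*\|+t}{n}.
\]
Take $t=10\log p$ and use $\tr\Sigma^*\le r\|\Sigma^*\|+pM$. Then $u\le C$, and the stated bound follows. \qed

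\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2021). Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data. \emph{Ann. Statist.} 49.

Danchenko, V. I. (2008). Approximation properties of sums of the form $\sum_k\lambda_kh(\lambda_kz)$. \emph{Math. Notes} 83.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2024). SoS certificates for sparse singular values and their applications. arXiv:2412.21203.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75.

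Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Farn\`e, M. and Montanari, A. (2020). A large covariance matrix estimator under intermediate spikiness regimes. \emph{J. Multivariate Anal.} 176.

Farn\`e, M. and Montanari, A. (2021). Large factor model estimation by nuclear norm plus $\ell_1$ norm penalization. arXiv:2104.02422.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57.

Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.

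Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23.

Luo, X. (2011). Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. \emph{NIPS}.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}.

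Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}.

Yi, X., Park, D., Chen, Y. and Caramanis, C. (2016). Fast algorithms for robust PCA via gradient descent. \emph{NIPS}.
\par}

\end{document}
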